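\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eg}{\mathcal{E}_{\gamma}}

\begin{document}
\title{\Large A short proof of consistency for pseudo-likelihood community detection in weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-likelihood offers a fast way to refine a rough partition of a weighted network into communities. Cerqueira and Levina bounded the error of one refinement step under a balanced Gaussian block model, both in expectation and uniformly over initial labelings. We give a self-contained proof of their theorem, with the same constants, in about a page. It has no case analysis and no Stirling estimate, and it obtains the uniform bound directly from the probability of making any mistake at all. As a result, the original condition for weak consistency is seen to give exact recovery. We also show how the statement must be adjusted if the diagonal of the weight matrix is set to zero.
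\end{abstract}

\section{Introduction}

In many networks an edge carries a number, such as a correlation between two brain regions, and these numbers are the main evidence about which nodes belong together. The stochastic block model (SBM) of \citet{holland1983} has been extended to such data by \citet{aicher2015}, among others. \citet{xu2020} found the optimal misclassification rate for the weighted SBM, and \citet{pandey2024} studied the threshold for exact recovery of two communities with Gaussian weights.

Pseudo-likelihood fitting of block models was introduced for binary networks by \citet{amini2013}. They observed that, for two balanced communities, one step of their algorithm is a majority vote, and proved its consistency uniformly over initial labelings with a given overlap with the truth. For a related algorithm, \citet{wang2023} proved exact recovery from a fixed initial labeling. They also remarked that, under stronger conditions, a union bound and Stirling's approximation make the result uniform. \citet{chen2026} adapted that algorithm to signed networks.

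\citet{cerqueira2025} developed the pseudo-likelihood method for Gaussian weights. Their main result, Theorem 1, bounds the error of one step for $K$ balanced communities. We know of no proof other than theirs, and refer throughout to its arXiv version. That proof computes the fitted means entry by entry and reduces the update to a comparison of block sums through four sign conditions. It then treats the two Gaussian tails separately and applies Markov's inequality to the error rate. Finally, it sums over initial labelings, which are counted with a Stirling-type lemma from the supplement to \citet{amini2013}.

In this paper we simplify the argument in three ways. First, after division by one signed constant, the block sums are independent Gaussian votes in which the true label leads by one on average. A single expansion of a square shows that the largest vote wins, whatever the signs of the parameters. Second, the uniform bound is informative only when its threshold is below $1/n$, the error caused by one wrong label. We therefore bound the probability of any mistake, which removes the Markov step and strengthens the conclusion. Third, the initial labelings are counted by noting that a probability distribution has total mass one. This is the standard device of the method of types \citep[Chapter~2]{csiszar2011}, and it removes the external lemma. The voting interpretation and the union bound over labelings are retained from \citet{amini2013} and \citet{cerqueira2025}.

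Section~\ref{sec:model} describes the model and the update. Section~\ref{sec:results} states the theorem, followed by two complements that its proof does not use. Section~\ref{sec:discussion} discusses the scope of the argument, and all proofs are in Section~\ref{sec:proofs}.

\section{The Pseudo-Likelihood Update for the Weighted Stochastic Block Model}\label{sec:model}

Fix $K\geq 2$ and a vector of true labels $c\in\{1,\dots,K\}^n$. Write $I$ and $J$ for the $K\times K$ identity and all-ones matrices. The homogeneous model has means and variances
\begin{equation}\label{eq:model}
B=(a-b)I+bJ,\qquad \Sigma=\sigma^2J .
\end{equation}
The network is a symmetric matrix $W$ with independent entries $W_{ij}\sim\mathcal N(B_{c_ic_j},\sigma^2)$ for $i\leq j$.

For an initial labeling $e\in\{1,\dots,K\}^n$, the block sums and the confusion matrix are
\[
S_{ik}(e)=\sum_{j=1}^n W_{ij}\ind\{e_j=k\},\qquad
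R_{kl}(e)=\frac1n\sum_{j=1}^n\ind\{e_j=k,\,c_j=l\}.
\]
Put $P=n(RB)^T$ and $\Lambda=n(R\Sigma)^T$. The sums $S_{i1},\dots,S_{iK}$ involve disjoint parts of row $i$, so
\begin{equation}\label{eq:law}
S_{ik}\sim\mathcal N(P_{c_ik},\Lambda_{c_ik}),\quad\text{independently over }k=1,\dots,K.
\end{equation}
This is the law with which \citet{cerqueira2025} state and prove their results. It requires $W_{ii}$ to be drawn like any other within-community weight, as we do here and as \citet{amini2013} do in their analysis. Cerqueira and Levina nominally set $W_{ii}=0$ and regard the choice as immaterial. We treat that convention in Section~\ref{sec:diagonal}.

Given estimates $\hat\theta=(\hat a,\hat b,\hat\sigma^2)$, define $\hat B,\hat\Sigma,\hat P,\hat\Lambda$ by substituting them for $(a,b,\sigma^2)$ above. Let $\hat\pi_k$ be the fraction of nodes with $e_j=k$. One pseudo-likelihood step returns
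\begin{equation}\label{eq:update}
\hat c_i(e)=\arg\max_{k}\left\{\log\hat\pi_k-\sum_{r=1}^K\left(\frac{(S_{ir}(e)-\hat P_{kr})^2}{2\hat\Lambda_{kr}}+\frac12\log\hat\Lambda_{kr}\right)\right\},
\end{equation}
with ties broken by any fixed rule. The original display has $\hat\pi_k$ in place of $\log\hat\pi_k$. This makes no difference below, where $\hat\pi_k=1/K$.

\section{Consistency results}\label{sec:results}

The error of an estimate $\hat c$ is
\[
L(\hat c,c)=\min_{\phi}\frac1n\sum_{i=1}^n\ind\{\hat c_i\neq\phi(c_i)\},
\]
where $\phi$ runs over permutations of the labels. The parameter estimates need only order the two means correctly, that is, belong to
\[
\mathcal S_{a,b}=\{(\hat a,\hat b,\hat\sigma^2):(\hat a-\hat b)(a-b)>0,\ \hat\sigma^2>0\}.
\]

\subsection{Balanced communities}

Suppose that every community has $m=n/K$ nodes. For $\gamma\in(0,1)$, let $Q$ be the $K\times K$ matrix with $\gamma$ on the diagonal and $(1-\gamma)/(K-1)$ elsewhere. Its rows and columns sum to one, and
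\begin{equation}\label{eq:Q}
Q=\rho I+\frac{1-\gamma}{K-1}J,\qquad \rho=\frac{\gamma K-1}{K-1}.
\end{equation}
The admissible initial labelings are correct on a fraction $\gamma$ of each community and spread their mistakes evenly:
\[
\Eg=\{e: nR(e)=mQ\}.
\]
We assume that this set is nonempty. Then $\gamma m$ is an integer between $1$ and $m-1$, so $m\geq2$. The worst error over all starting points is
\[
L^*=\sup_{e\in\Eg}\ \sup_{\hat\theta\in\mathcal S_{a,b}}L(\hat c(e),c).
\]
The update is \emph{uniformly weakly consistent} if $L^*\to0$ in probability, and it achieves \emph{uniform exact recovery} if $\PP(L^*>0)\to0$. The quantities $a,b,\sigma^2$ and $\gamma$ may all depend on $n$.

The bounds involve the signal strength
\[
x=\frac{m\rho^2(a-b)^2}{4\sigma^2}=\frac14\,\frac{(\gamma K-1)^2}{K(K-1)^2}\,\frac{n(a-b)^2}{\sigma^2}
\]
and the constant $C(n,\gamma)=h(\gamma)+(1-\gamma)\log(K-1)+\kappa_\gamma(2m)$, where
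\begin{align*}
h(\gamma)&=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma),\\
\kappa_\gamma(s)&=\frac1s\left(\log s-\log\Bigl(4\pi\gamma(1-\gamma)+\frac1{3s}\Bigr)\right).
\end{align*}

\begin{theorem}[Balanced case]\label{thm:main}
Let $a\neq b$, $\sigma^2>0$ and $\gamma\in(0,1)$ with $\gamma\neq1/K$. Then
\begin{equation}\label{eq:mean}
\sup_{e\in\Eg}\ \sup_{\hat\theta\in\mathcal S_{a,b}}\EE\,L(\hat c(e),c)\leq(K-1)\exp(-x)
\end{equation}
and
\begin{equation}\label{eq:uniform}
\PP\bigl(L^*>\exp(-x/2)\bigr)\leq\PP(L^*>0)\leq(K-1)\exp\{nC(n,\gamma)-x/2\}.
\end{equation}
If, for all large $n$,
\begin{equation}\label{eq:condition}
x/(2n)>C(n,\gamma),
\end{equation}
then the update achieves uniform exact recovery, and in particular is uniformly weakly consistent.
\end{theorem}

Theorem 1 of \citet{cerqueira2025} consists of \eqref{eq:mean}, the inequality between the outer terms of \eqref{eq:uniform}, and uniform weak consistency under \eqref{eq:condition}. Our last assertion needs no lower bound on the gap in \eqref{eq:condition}. It therefore also covers sequences of parameters for which the right side of \eqref{eq:uniform} does not tend to zero.

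After their theorem, Cerqueira and Levina remark that $n(a-b)^2/\sigma^2\to\infty$ suffices for consistency. For fixed $\gamma$ and a deterministic initial labeling, this follows from \eqref{eq:mean}. The uniform version does not follow from \eqref{eq:uniform}, but it has a short separate proof.

\begin{proposition}[Weak signals]\label{prop:weak}
In the setting of Theorem~\ref{thm:main}, there is an absolute constant $A$ such that $\PP(L^*>AK^2/x)\leq4\exp(-n)$. Hence the update is uniformly weakly consistent whenever $x\to\infty$.
\end{proposition}

\subsection{Networks with zero diagonal}\label{sec:diagonal}

If $W_{ii}=0$, one block sum in each row loses a term of mean $a$, and \eqref{eq:law} is only approximate. The loss matters when $|a|$ is large compared with $|a-b|$, but it is eventually harmless for fixed parameters.

\begin{proposition}[Zero diagonal]\label{prop:diagonal}
In the setting of Theorem~\ref{thm:main}, replace every $W_{ii}$ by zero, and let $\eta=|a|/|m\rho(a-b)|$.
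\begin{enumerate}
\item[(i)] If $\eta<1$, the theorem holds with $(1-\eta)^2x$ in place of $x$.
\item[(ii)] If $x\to\infty$ and $|a(a-b)|/\sigma^2$ is bounded, the theorem holds unchanged for all large $n$. This applies to any fixed $a,b,\sigma^2,\gamma$.
\item[(iii)] Without an additional assumption, both \eqref{eq:mean} and the outer inequality of \eqref{eq:uniform} can fail.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

The proof uses the distribution of the weights only to bound the probability that one block sum overtakes another. It never uses independence between rows, and the parameter estimates enter only through the sign of $\hat a-\hat b$. The same argument thus applies to other weight distributions once that single probability is bounded.

We have considered one step of the algorithm, for balanced communities and a homogeneous model. With unequal community sizes the estimates no longer cancel from the update. The second theorem of \citet{cerqueira2025}, which concerns a single node in that situation for $K=2$, is a separate result and is not treated here.

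\section{Proofs}\label{sec:proofs}

Theorem~\ref{thm:main} comes from adding up the probabilities of one family of events. Put $d=m\rho(a-b)\neq0$, so that $x=d^2/(4m\sigma^2)$. For $e\in\Eg$, a node $i$ and a wrong label $k\neq c_i$, define the margin
\[
X_{ik}(e)=\bigl(S_{ic_i}(e)-S_{ik}(e)\bigr)/d .
\]
The first lemma says that every mistake requires a nonpositive margin, and that such a margin is unlikely.

\begin{lemma}\label{lem:margin}
Let $e\in\Eg$ and $k\neq c_i$. If $\hat c_i(e)=k$ for some $\hat\theta\in\mathcal S_{a,b}$, then $X_{ik}(e)\leq0$. Moreover, $X_{ik}(e)\sim\mathcal N(1,1/(2x))$, and
\begin{equation}\label{eq:tail}
\PP(X_{ik}(e)\leq0)\leq\exp(-x).
\end{equation}
\end{lemma}

\begin{proof}
Since $nR=mQ$ and $QJ=J$, we have $\hat\pi_k=1/K$ and $\hat\Lambda=m\hat\sigma^2J$. By \eqref{eq:model} and \eqref{eq:Q}, $\hat P=\hat dI+uJ$ for some real $u$, where $\hat d=m\rho(\hat a-\hat b)$ has the sign of $d$. Thus \eqref{eq:update} selects a label $l$ that minimizes
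\[
\sum_{r}\bigl(S_{ir}-u-\hat d\,\ind\{r=l\}\bigr)^2=-2\hat d\,S_{il}+\text{terms free of }l .
\]
Equivalently, it maximizes $S_{il}/d$, which proves the first claim.

The same computation without hats gives $\Lambda=m\sigma^2J$ and shows that $P-dI$ is a multiple of $J$. By \eqref{eq:law}, $X_{ik}$ is normal with mean $1$ and variance $2m\sigma^2/d^2=1/(2x)$. Hence $\PP(X_{ik}\leq0)\leq\EE\exp(-2xX_{ik})=\exp(-x)$.
\end{proof}

The second lemma counts the initial labelings.

\begin{lemma}\label{lem:count}
The number $N=|\Eg|$ satisfies $n\leq m^K\leq N\leq\exp\{nC(n,\gamma)\}$.
\end{lemma}

\begin{proof}
In each community the correctly labeled nodes can be chosen in $\binom{m}{\gamma m}\geq m$ ways, so $N\geq m^K\geq2^{K-1}m\geq n$. Since the columns of $Q$ sum to one,
\[
1=\sum_{e\in\{1,\dots,K\}^n}\ \prod_{j=1}^nQ_{e_jc_j}\geq N\gamma^{\gamma n}\Bigl(\frac{1-\gamma}{K-1}\Bigr)^{(1-\gamma)n}.
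\]
Therefore $\frac1n\log N\leq C(n,\gamma)-\kappa_\gamma(2m)$. Finally, $\kappa_\gamma(2m)>0$ because $2m\geq4>\pi+\frac1{12}\geq4\pi\gamma(1-\gamma)+\frac1{6m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:margin}, each node is mislabeled with probability at most $(K-1)\exp(-x)$. Averaging over the nodes gives \eqref{eq:mean}.

There are $(K-1)nN$ margins in all, and $L^*=0$ if every one of them is positive. Hence
\begin{equation}\label{eq:union}
p:=\PP(L^*>0)\leq(K-1)\,nN\exp(-x).
\end{equation}
By Lemma~\ref{lem:count},
\[
p\leq\sqrt p\leq\sqrt{K-1}\,N\exp(-x/2)\leq(K-1)\exp\{nC(n,\gamma)-x/2\},
\]
which is \eqref{eq:uniform}. Under \eqref{eq:condition} we have $\exp(-x)\leq N^{-2}$, so \eqref{eq:union} gives $p\leq(K-1)n/N\leq K(K-1)m^{1-K}\to0$.
\end{proof}

It remains to prove the two complements. The first bounds the number of mistakes by the operator norm of the noise, as is customary in the analysis of spectral clustering \citep[see, e.g.,][]{lei2015}.

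\begin{proof}[Proof of Proposition~\ref{prop:weak}]
The matrix $Z=W-\EE W$ is symmetric, with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal. For such a matrix, the operator norm satisfies $\|Z\|^2\leq An\sigma^2$ with probability at least $1-4\exp(-n)$, where $A$ is an absolute constant \citep[Corollary~4.4.8]{vershynin2018}.

Given $e\in\Eg$ and $l\neq k$, let $v_{lk}\in\mathbb R^n$ have entries $\ind\{e_j=l\}-\ind\{e_j=k\}$. Then $\|v_{lk}\|^2=2m$ and $X_{ik}(e)-1=(Zv_{c_ik})_i/d$. By Lemma~\ref{lem:margin}, for all $e$ and $\hat\theta$ simultaneously,
\[
nL(\hat c(e),c)\leq\sum_{i}\sum_{k\neq c_i}(X_{ik}(e)-1)^2\leq\sum_{l\neq k}\frac{\|Zv_{lk}\|^2}{d^2}\leq\frac{K^2\|Z\|^2}{2\sigma^2x}.
\]
The bound on $\|Z\|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diagonal}]
The first claim of Lemma~\ref{lem:margin} holds for every matrix $W$, and the proof of Theorem~\ref{thm:main} uses the law of $W$ and the value of $x$ only through \eqref{eq:tail}. Setting $W_{ii}=0$ removes at most one summand $\pm W_{ii}/d$ from $X_{ik}$. The margin is then normal with mean at least $1-\eta$ and variance at most $1/(2x)$. For $\eta<1$ and $t=(1-\eta)\sqrt{2x}$, the standard Gaussian tail bounds give
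\[
\PP(X_{ik}\leq0)\leq\min\{1,1/t\}\exp\{-(1-\eta)^2x\}.
\]
This proves (i).

The right side is also at most $t^{-1}\exp(2\eta x)\exp(-x)$. Under the assumptions of (ii), $2\eta x=|\rho a(a-b)|/(2\sigma^2)$ is bounded, since $|\rho|\leq1$. Hence $\eta\to0$ and $t\to\infty$, and \eqref{eq:tail} holds for all large $n$.

For (iii), take $K=2$, $m=4$, $\gamma=3/4$, $\sigma^2=1$ and $a=b+8$. Then $d>0$, $x=16$ and $nC(n,\gamma)<6$. Fix $e\in\Eg$ and let $b\to\infty$. The sum $S_{ie_i}$ contains three off-diagonal weights, while the other block sum in row $i$ contains four. With probability tending to one, the update therefore reverses every label of $e$, and $L(\hat c(e),c)=1/4$. The left side of \eqref{eq:mean} tends to $1/4>\exp(-16)$. The leftmost probability in \eqref{eq:uniform} tends to one, while its bound stays below $\exp(-2)$.
\end{proof}

\end{document}
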